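\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\rd}{\mathrm{d}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\wL}{\widetilde{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cov}{\operatorname{Cov}}

\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Which exchangeable models of evolution are micro-reversible?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Moran process, conditioned on non-absorption, is a gradient flow of the entropy because it satisfies a balance condition called micro-reversibility. We ask which other reproduction laws satisfy it. We consider neutral Cannings models and $\Xi$-Wright--Fisher processes that are non-degenerate, meaning that a sample of any size can contain exactly one pair of siblings. We prove that:
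(i) with a fixed number $k\ge3$ of types, such a model is micro-reversible if and only if, until a type is lost, its generator is a function of the Moran or Kimura generator;
(ii) this holds for all $k\ge3$ if and only if family sizes are uniformly distributed in all events with three or more parents;
(iii) in a finite population with two types, this rigidity fails.
For finite populations, (i) and (ii) classify the models whose conditioned dynamics is an entropy gradient flow for some Riemannian metric. We also allow an arbitrary continuous drift in $\Lambda$-Wright--Fisher processes with $\Lambda((0,1))>0$. The generator is then symmetrisable only for two types, for $\Lambda$ of Beta$(1,\beta)$ form on $(0,1)$, and for a single drift. The selective part of this drift has the negative Shannon entropy of the type frequencies as its potential.
\end{abstract}

\section{Introduction}

\subsection{Background}

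Genetic drift is produced by the randomness of family sizes. Cannings \cite{Cannings} singled out the neutral models in which these sizes are exchangeable, a class that contains the Moran and Wright--Fisher processes. Its large population limits are the $\Xi$-Wright--Fisher processes \cite{MS,Schweinsberg,BBMST}. They include the Kimura diffusion, and also jump processes used for species with very skewed offspring numbers.

Chalub, Monsaingeon, Ribeiro and Souza \cite{CMRS} gave a variational description of the two-type Moran process and of the Kimura equation. They condition the population on never being absorbed, and identify the law of the resulting $Q$-process as a gradient flow of the relative entropy. Their construction needs a detailed balance condition on the transient states, which they name \emph{micro-reversibility}. They verify it for tridiagonal matrices, and observe that the Wright--Fisher process does not satisfy it.

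This leaves a natural question. \emph{Which reproduction laws are micro-reversible?} The answer determines how much of population genetics the variational description can cover.

\subsection{Micro-reversible models and main results}

We work with $k$ types and condition on all of them remaining present. In the neutral case we assume that the model is \emph{non-degenerate}: a sample of any size may consist of one pair of siblings and otherwise unrelated individuals. For a population of size $N$, this says that a generation can have exactly $N-1$ parents, as in the Moran and Wright--Fisher processes. Our results are the following.

\begin{enumerate}
\item Fix $k\ge3$. A non-degenerate neutral model, finite or infinite, is micro-reversible if and only if its generator, restricted to states where all types are present, is a function of the Moran or Kimura generator (Theorem~\ref{thm:rigid}). Its quasi-stationary distribution is then uniform, and its entropy is that of the Moran process or of the Kimura equation.

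\item Such a model is micro-reversible for every $k\ge3$ if and only if, given that an event has $\ell\ge3$ parents, their family sizes are uniformly distributed. For infinite populations the number of parents in a jump must be finite, and a Kimura component is allowed (Theorem~\ref{thm:allk}).

\item Three types are needed. For two types and finite $N$, every reflection-invariant law close to that of the conditioned Moran process is the stationary law of some non-degenerate micro-reversible model (Theorem~\ref{thm:two}).

\item Add any continuous drift to a $\Lambda$-Wright--Fisher process with $\Lambda((0,1))>0$. Its generator can be symmetric only if $k=2$ and $\Lambda(\rd r)=c(1-r)^{\beta-1}\rd r$ on $(0,1)$, and then exactly one drift works. Without a diffusion term, this drift is selection with potential
\[
V(x)=c\,[x\log x+(1-x)\log(1-x)]
\]
(Theorem~\ref{thm:lambda}). For $k\ge3$ and non-degenerate $\Xi$-jumps occurring at a finite rate, no nonzero drift is possible (Theorem~\ref{thm:finite}).
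\end{enumerate}

For finite populations, micro-reversibility is also necessary for an entropy gradient structure, whatever the Riemannian metric (Proposition~\ref{prop:gf}). The first two results therefore classify these structures.

The main step is a link with a classical principle of inductive inference. We show that micro-reversibility forces Johnson's \emph{sufficientness postulate}: at equilibrium, the probability that the next sampled individual has type $i$ depends only on the sample size and on the number of $i$'s already seen. The postulate is empty for two types and very restrictive for three.

\subsection{Outline}

Section~\ref{sec:models} sets up finite and infinite populations in a common language and constructs the $Q$-process. Section~\ref{sec:three} proves the rigidity theorem and identifies the reproduction laws. Section~\ref{sec:two} treats two types, and Section~\ref{sec:sel} adds selection and mutation. Section~\ref{sec:conc} lists what remains open.

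\subsection{Notations}

Throughout, $2\le k<N\le\infty$ and $N'=N-k$. The state space $\Delta$ consists of the probability vectors $x\in\mathbb R^k$, with $Nx\in\mathbb Z^k$ when $N$ is finite. The subset where all $x_i>0$ is $\Delta^\circ$. Bold letters $\ba,\bn$ denote vectors of non-negative integers, $|\ba|$ is the sum of the entries, $\be_i$ is a unit vector and $\bone=(1,\dots,1)$. We write $[n]=\{1,\dots,n\}$, $(y)_j=y(y-1)\cdots(y-j+1)$ and $\pi(f)=\int f\,\rd\pi$. The partition of $[n]$ into singletons is called trivial. Statements about ``all $n\le N$'' refer to finite $n$.

\subsection{State of the art}

The gradient structure of reversible chains used in \cite{CMRS} is that of Maas \cite{Maas}. Dietert \cite{Dietert} proved that reversibility is also necessary. Casteras and Monsaingeon \cite{CM} made the gradient flow of the two-type conditioned Kimura equation rigorous.

Reversibility has mostly been studied in the presence of mutation. Li, Shiga and Yao \cite{LSY} characterised it for the Fleming--Viot diffusion, and Braha and de Aguiar \cite{BdA} compared several selection schemes in multi-type Moran models. Closest to our question, Li, Liu, Xiong and Zhou \cite{LLXZ} proved irreversibility for various $\Xi$-Fleming--Viot processes with mutation. For two types with symmetric mutation they treated particular families, and conjectured that only the diffusion is reversible \cite[Remark 4.9]{LLXZ}. Corollary~\ref{cor:mut} proves this for every $\Lambda$-process with $\Lambda((0,1))>0$. The mutation-free problem has a different answer, since it admits many jump processes.

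Several of our tools are classical. The triangular action of neutral models on polynomials goes back to \cite{KM,Cannings}; see \cite{Mohle} for duality. Reversible chains built from P\'olya urns are well known \cite{KZ,GS}. What is new in Theorems~\ref{thm:rigid} and~\ref{thm:allk} is the converse. Lemma~\ref{lem:johnson} is a version of the theorem of Johnson and Zabell \cite{Johnson,Zabell}, and of the characterisations of Dirichlet laws in \cite{DR,Fabius}.

\section{Neutral exchangeable models}\label{sec:models}

In this section we write all neutral models in terms of sampling probabilities. This lets us treat $N<\infty$ and $N=\infty$ together.

\subsection{Non-degenerate models}

For finite $N$, a \emph{Cannings model} is an exchangeable vector $(\eta_1,\dots,\eta_N)$ of non-negative integers with sum $N$. Individual $j$ has $\eta_j$ children, who inherit its type, and it is a \emph{parent} if $\eta_j>0$. If $\bM$ is the column-stochastic transition matrix of the type frequencies, the generator is $L=\bM^\dagger-\mathbf I$. For a non-trivial partition $\xi$ of $[n]$, let $p(\xi)$ be the probability that $n$ children drawn without replacement fall into sibships according to $\xi$.

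For $N=\infty$, a \emph{paintbox} is a sequence $r_1\ge r_2\ge\dots\ge0$ with $r_1>0$ and with \emph{dust} $r_0=1-\sum_{j\ge1}r_j\ge0$. A model is a constant $\kappa\ge0$ together with a measure $\nu$ on paintboxes such that $\int\sum_{j\ge1}r_j^2\,\rd\nu<\infty$. Its generator is
\[
Lf(x)=\frac\kappa2\sum_{i,j}x_i(\delta_{ij}-x_j)\partial_{ij}f(x)+\int\big(\E f(Y)-f(x)\big)\,\nu(\rd r),
\]
where $Y=r_0x+\sum_{j\ge1}r_j\be_{I_j}$ and the $I_j$ are independent with law $x$. The process is constructed in \cite{BBMST}. A paintbox defines a random partition: each integer independently joins box $j$ with probability $r_j$, or stays alone with probability $r_0$. For non-trivial $\xi$, let $p(\xi)$ be the $\nu$-integral of the probability of $\xi$, plus $\kappa$ if $\xi$ consists of one pair and singletons.

In both cases $p(\xi)$ depends only on the block sizes, which we also use as its arguments. Let $\lambda_n$ be the sum of $p(\xi)$ over the non-trivial partitions of $[n]$, and give the trivial one the value $p=-\lambda_n$. Put $b_n=p(2,1^{n-2})$. Restricting a sample of size $n+1$ to its first $n$ members gives
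\begin{equation}\label{eq:cons}
b_{n+1}\le b_n,\qquad \lambda_{n+1}-\lambda_n=n\,b_{n+1}.
\end{equation}

\begin{definition}[Non-degenerate models]
A model is non-degenerate if $b_n>0$ for all $2\le n\le N$.
\end{definition}

For finite $N$, this means that exactly $N-1$ parents occur with positive probability. Equivalently, the chain with $N-1$ types is irreducible on $\Delta^\circ$. For $N=\infty$, it means that $\kappa>0$, or that for every $j$ the measure $\nu$ charges paintboxes with dust or with at least $j$ nonzero entries.

The probability that an ordered sample shows a prescribed word with $n_i$ letters $i$ is
\[
E_\bn(x)=\frac{\prod_i(Nx_i)_{n_i}}{(N)_{|\bn|}}\quad(N<\infty),\qquad E_\bn(x)=\prod_ix_i^{n_i}\quad(N=\infty).
\]
A sample of children shows the word exactly when each sibship lies within one letter and the distinct parents have the right types. Those parents form a sample without replacement. This gives the usual duality formula
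\begin{equation}\label{eq:dual}
LE_\bn=\sum_{\xi\preceq\bn}p(\xi)\,E_{\boldsymbol\ell(\xi)}.
\end{equation}
Here $\xi\preceq\bn$ means that $\xi$ refines a fixed partition of $[|\bn|]$ into groups of sizes $n_1,\dots,n_k$, and $\ell_i(\xi)$ counts the blocks in group $i$.

The \emph{reference generator} $L_0$ has $b_n=1$ and $p(\xi)=0$ for all other non-trivial $\xi$, so that $\lambda_n=\binom n2$. It is $N^2/2$ times the neutral Moran generator if $N<\infty$, and the neutral Kimura generator if $N=\infty$. A subscript or superscript $0$ refers to this model.

\subsection{The associated $Q$-process}

Let $w=E_\bone$, a constant multiple of $x_1\cdots x_k$. By \eqref{eq:dual}, $Lw=-\lambda_kw$. The $Q$-process is the Doob transform with generator
\[
\wL f=w^{-1}(L+\lambda_k)(wf).
\]
It describes the population given that a later sample of size $k$ contains every type. For finite $N$ and a non-degenerate model, the chain is irreducible on $\Delta^\circ$ and $w$ is its Perron vector. Up to a constant change of time scale, $\wL$ then generates the $Q$-process of \cite{CMRS}, with absorption at the first loss of a type.

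For $|\ba|\le N'$ put $h_\ba=E_{\bone+\ba}/w$. Explicitly,
\[
h_\ba=\frac{\prod_i(Nx_i-1)_{a_i}}{(N')_{|\ba|}}\quad(N<\infty),\qquad h_\ba=\prod_ix_i^{a_i}\quad(N=\infty).
\]
We have $h_\ba=\sum_ih_{\ba+\be_i}$ for $|\ba|<N'$. The $h_\ba$ with $|\ba|=d$ span the space $\cP_d$ of polynomials of degree at most $d$ on $\Delta^\circ$. Let $\cP=\bigcup_d\cP_d$. For finite $N$, this is the space of all functions on $\Delta^\circ$.

Set $\mu_d=\lambda_{k+d}-\lambda_k$. For $|\ba|=d\ge1$, formula \eqref{eq:dual} becomes
\begin{equation}\label{eq:tri}
\wL h_\ba=-\mu_dh_\ba+b_{k+d}\sum_i\binom{a_i+1}2h_{\ba-\be_i}+\sum_{\substack{\ba'\le\ba\\|\ba'|\le d-2}}c(\ba,\ba')\,h_{\ba'},
\end{equation}
with coefficients $c(\ba,\ba')\ge0$.

\begin{lemma}[Spectral structure]\label{lem:spec}
Let the model be non-degenerate, and let $\cV_d\subset\cP$ be the kernel of $\wL+\mu_d$.
\begin{enumerate}[(i)]
\item $\cP_d=\cV_0\oplus\dots\oplus\cV_d$, and $\cV_0$ consists of the constants.
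\item There is a unique probability measure $\pi$ such that $\pi(\wL f)=0$ for all $f\in\cP$. It lives on $\Delta^\circ$ if $N<\infty$ and on $\Delta$ if $N=\infty$. For $f$ continuous on $\Delta$, we have $e^{t\wL}f\to\pi(f)$ uniformly on $\Delta^\circ$ as $t\to\infty$.
\item The measure $\pi$ is invariant under permutations of the types, and $B(\ba):=\pi(h_\ba)>0$ for all $|\ba|\le N'$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:tri}, $\wL+\mu_d$ maps $\cP_d$ into $\cP_{d-1}$. By \eqref{eq:cons}, the $\mu_d$ are strictly increasing. This proves (i).

For $f\in\cP$, the function $e^{t\wL}f$ therefore converges to the constant component of $f$. The semigroup is Markov, so this limit is a positive normalised functional, and it defines $\pi$. The convergence extends to continuous $f$ by density. Any measure that annihilates the range of $\wL$ annihilates $\cV_d$ for $d\ge1$, which gives uniqueness.

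Uniqueness implies permutation invariance. Finally, integrating \eqref{eq:tri} gives by induction that all $B(\ba)$ are positive, since for $a_i\ge1$
\begin{equation}\label{eq:lower}
\mu_dB(\ba)\ge b_{k+d}\binom{a_i+1}2B(\ba-\be_i).\qedhere
\end{equation}
\end{proof}

For finite $N$, part (iii) with $|\ba|=N'$ says that $\pi$ charges every state of $\Delta^\circ$. For $N=\infty$ we need the following substitute.

\begin{lemma}[Support]\label{lem:supp}
If $N=\infty$ and the model is non-degenerate, then $\pi(1-\varepsilon<x_1<1)>0$ for every $\varepsilon>0$.
\end{lemma}

\begin{proof}
Let $y$ be the essential supremum of $x_1$ for the nonzero measure $w\pi$. This measure does not charge $\{x_1=1\}$, so it suffices to prove $y=1$. Put $C_j=\pi(wx_1^j)=B(\bone+j\be_1)$. Then $0<C_j\le y^j$.

Suppose $\kappa>0$. Then $b_n$ decreases to some $b_\infty>0$, and $\mu_d\sim b_\infty d^2/2$ by \eqref{eq:cons}. Inequality \eqref{eq:lower} gives $\liminf C_j/C_{j-1}\ge1$, so $y=1$.

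Suppose $\kappa=0$, and let $R=\{r_1>\varepsilon\}$, which has finite $\nu$-measure. Keeping only the events in $R$ in \eqref{eq:dual}, we get
\[
(L+\lambda_{|\bn|})E_\bn\ge\int_R\E[E_\bn(Y)]\,\rd\nu-\nu(R)E_\bn .
\]
Take $E_\bn=w^2x_1^j$, divide by $w$, and integrate against $\pi$ on $\Delta^\circ$. After division, the left side is the non-negative polynomial $(\wL+\mu_{k+j})(wx_1^j)$. Hence
\[
\int_{\Delta^\circ}\int_R\E\big[w(Y)^2Y_1^j\big]\,\rd\nu\,\frac{\rd\pi}{w}\le\big(\mu_{k+j}+\nu(R)\big)C_j=O(j^2y^j).
\]
Let $j\to\infty$ and then $\varepsilon\to0$. For $\pi$-almost every $x\in\Delta^\circ$ and $\nu$-almost every $r$, the event $\{Y_1>y,\ w(Y)>0\}$ is null. We show that this is impossible if $y<1$.

If $\nu$ charges paintboxes with dust, choose $\theta<1$ with $\nu(0<r_0\le\theta)>0$. The states $x\in\Delta^\circ$ with $\theta(1-x_1)<1-y$ have positive $\pi$-measure. For such $r$ and $x$, the event $I_1=\dots=I_J=1$ has positive probability. On this event $w(Y)>0$, and for large $J$
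\[
1-Y_1\le r_0(1-x_1)+\sum_{j>J}r_j<1-y .
\]

Otherwise, choose $j_0\ge k$ with $(k-1)/j_0<1-y$. By non-degeneracy, $\nu$ charges dust-free paintboxes with at least $j_0$ nonzero entries. With positive probability, the entries of ranks $j_0-k+2,\dots,j_0$ receive the types $2,\dots,k$, and all others among the first $J$ receive type $1$. Then $w(Y)>0$, and $1-Y_1\le(k-1)/j_0+\sum_{j>J}r_j<1-y$ for large $J$.
\end{proof}

\subsection{Micro-reversibility and gradient flows}

\begin{definition}[Micro-reversible models]\label{def:mr}
A non-degenerate model is micro-reversible with $k$ types if $\pi(f\wL g)=\pi(g\wL f)$ for all $f,g\in\cP$.
\end{definition}

For finite $N$ this is the condition of \cite{CMRS}, whose characteristic vectors are $w$ and $z=\pi/w$ up to normalisation. By Lemma~\ref{lem:spec}, it is equivalent to the mutual orthogonality of the spaces $\cV_d$ in $L^2(\pi)$.

The reference model is micro-reversible. For finite $N$, the Moran rates are in detailed balance with $1/w$ on $\Delta^\circ$, so $\pi_0\propto w$. For $N=\infty$, $\wL_0$ is Wright's diffusion with parent-independent mutation, which is reversible for the Dirichlet law $\pi_0\propto w\,\rd x$. In both cases \eqref{eq:tri} gives
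\begin{equation}\label{eq:B0}
\frac{B_0(\ba+\be_i)}{B_0(\ba)}=\frac{2+a_i}{2k+|\ba|}.
\end{equation}

The next statement is due to Maas \cite{Maas} and Dietert \cite{Dietert}. We repeat Dietert's argument so as to cover also the Tsallis entropies considered in \cite{CMRS}.

\begin{proposition}\label{prop:gf}
Let $N<\infty$ and let the model be non-degenerate. If it is micro-reversible, the equation $\dot q=\wL^\dagger q$ is the gradient flow of $\sum_x q\log(q/\pi)$ for Maas' metric. Conversely, suppose that it is the gradient flow of $\sum_x\phi(q/\pi)\pi$ for some continuous Riemannian metric on positive probability vectors, where $\phi\in C^2(0,\infty)$ and $\phi''(1)>0$. Then the model is micro-reversible.
\end{proposition}

\begin{proof}
The first part is the theorem of \cite{Maas} for irreducible reversible chains. For the second, write the flow as $\dot q=-\mathsf O(q)\phi'(q/\pi)$, where the inverse metric $\mathsf O(q)$ is symmetric and annihilates constants. Take $q=(1+\varepsilon f)\pi$ with $\pi(f)=0$, pair with $g$, divide by $\varepsilon$ and let $\varepsilon\to0$. We obtain $\pi(f\wL g)=-\phi''(1)\langle g,\mathsf O(\pi)f\rangle$, which is symmetric in $f$ and $g$.
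\end{proof}

\section{Three or more types}\label{sec:three}

We first recall what the sufficientness postulate implies. We then derive the postulate from micro-reversibility, and finally translate the conclusion into a statement on family sizes.

\subsection{The sufficientness postulate}

The following form requires the postulate for all types but one. This will matter in Section~\ref{sec:sel}.

\begin{lemma}\label{lem:johnson}
Let $k\ge3$ and $2\le N'\le\infty$. Let $B(\ba)>0$, $|\ba|\le N'$, satisfy $B(\ba)=\sum_iB(\ba+\be_i)$ for $|\ba|<N'$, and put $\psi_i(\ba)=B(\ba+\be_i)/B(\ba)$. Suppose that, for each $i<k$, the number $\psi_i(\ba)$ depends only on $|\ba|$ and $a_i$. Then there are $\alpha_i>0$ with sum $1$, and $\delta\in\mathbb R$, such that
\[
\psi_i(\ba)=\frac{\alpha_i+\delta a_i}{1+\delta|\ba|}\qquad(1\le i\le k,\ |\ba|<N'),
\]
with positive numerators and denominators.
\end{lemma}

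\begin{proof}
Write $\psi_i(\ba)=f_i(|\ba|,a_i)$ for $i<k$. For $|\ba|=d\le N'-2$ we have
\begin{equation}\label{eq:comm}
\psi_i(\ba)\psi_j(\ba+\be_i)=\psi_j(\ba)\psi_i(\ba+\be_j).
\end{equation}
For distinct $i,j<k$, this says that
\[
\frac{f_i(d+1,l)}{f_i(d,l)}=\frac{f_j(d+1,l')}{f_j(d,l')}\qquad\text{whenever }l+l'\le d .
\]
Taking $l=0$ or $l'=0$ shows that these ratios depend only on $d$. Hence $f_i(d,l)=F_i(l)/S_d$ for positive numbers $F_i(l)$ and $S_d$, with $S_0=1$. It follows that $\psi_k(\ba)=\big(S_d-\sum_{i<k}F_i(a_i)\big)/S_d$. Now \eqref{eq:comm} with $j=k$ reduces to
\[
F_i(l+1)-F_i(l)=S_{d+1}-S_d\qquad(0\le l\le d\le N'-2).
\]
All these differences therefore equal one constant $\delta$, and the formula follows.
\end{proof}

When $N'=\infty$, positivity forces $\delta\ge0$. The numbers $B(\ba)/B(\mathbf 0)$ are then the moments of the Dirichlet law with parameters $\alpha_i/\delta$, or of a point mass if $\delta=0$.

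\subsection{Rigidity}

\begin{theorem}[Rigidity]\label{thm:rigid}
Let $3\le k<N\le\infty$. For a non-degenerate neutral model, the following are equivalent:
\begin{enumerate}[(i)]
\item the model is micro-reversible with $k$ types;
\item $\wL$ commutes with $\wL_0$ on $\cP$;
\item $\cV_d=\cV_d^0$ for all $d$. That is, $L$ acts as $-\lambda_{k+d}$ on the space $w\cV_d^0$, where $L_0$ acts as $-\binom{k+d}2$.
\end{enumerate}
In this case $\pi=\pi_0$.
\end{theorem}

\begin{proof}
Clearly (iii) implies (ii). Under (ii), $\wL+\mu_d$ maps $\cV_d^0$ into $\cV_d^0\cap\cP_{d-1}=\{0\}$, which gives (iii). Under (iii), both $\pi$ and $\pi_0$ annihilate every $\cV_d^0$ with $d\ge1$. So $\pi=\pi_0$, the eigenspaces are orthogonal, and (i) holds. These implications are also valid for $k=2$.

Assume now (i). It suffices to prove $\pi=\pi_0$, since $\cV_d$ and $\cV_d^0$ are then both the orthogonal complement of $\cP_{d-1}$ in $\cP_d$. If $N'=1$, both measures are uniform by symmetry. We therefore take $N'\ge2$, and abbreviate $h_j=h_{j\be_1}$.

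\smallskip
\emph{Step 1: conditioning on $x_1$ does not raise the degree.}
By \eqref{eq:tri}, $\wL$ acts triangularly on $h_0,h_1,\dots$, which are polynomials in $x_1$ alone. Thus $\cV_j$ contains a polynomial $P_j$ in $x_1$, equal to $h_j$ plus terms of lower degree. The $P_j$ are mutually orthogonal, and their span is dense among the square-integrable functions of $x_1$.

Any $f\in\cP_d$ is orthogonal to $P_j$ for all $j>d$. Hence the conditional expectation $\pi[f\mid x_1]$ is almost surely a polynomial in $x_1$ of degree at most $d$.

\smallskip
\emph{Step 2: the boundary determines these polynomials.}
Let $a_1=0$ and $|\ba|=d$.

If $N<\infty$, put $y=Nx_1-1$, which takes each value in $\{0,\dots,N'\}$ with positive probability. The function $h_\ba$ vanishes when $y>N'-d$. Its conditional expectation has these $d$ zeros, so it is a multiple of $u_d=(N'-y)_d$.

If $N=\infty$, then $0\le h_\ba\le(1-x_1)^d$. By Lemma~\ref{lem:supp}, the polynomial $\pi[h_\ba\mid x_1]$ obeys the same bounds along a sequence increasing strictly to $1$. It therefore vanishes to order $d$ at $1$, and is a multiple of $u_d=(1-x_1)^d$.

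In both cases $\pi[h_\ba\mid x_1]=c_\ba u_d$ for a constant $c_\ba$.

\smallskip
\emph{Step 3: sufficientness.}
For the same $\ba$, we have $h_{\ba+j\be_1}=h_\ba\,g_{d,j}$. Here $g_{d,j}=(y)_j/(N'-d)_j$ if $N<\infty$, and $g_{d,j}=x_1^j$ if $N=\infty$. Step 2 gives
\[
B(\ba+j\be_1)=c_\ba\,\pi(u_dg_{d,j}).
\]
The constant $c_\ba$ cancels in the ratio of two consecutive terms. So, for an arbitrary index $\ba$, the ratio $B(\ba+\be_1)/B(\ba)$ depends only on $|\ba|$ and $a_1$. By symmetry the same holds for every type, and Lemma~\ref{lem:johnson} yields
\begin{equation}\label{eq:polya}
\frac{B(\ba+\be_i)}{B(\ba)}=\frac{1/k+\delta a_i}{1+\delta|\ba|},\qquad\text{with }\delta>-1/k .
\end{equation}

\smallskip
\emph{Step 4: the value of $\delta$.}
By \eqref{eq:tri}, up to additive constants,
\[
\wL h_1=-\mu_1h_1,\qquad \wL h_2=-\mu_2h_2+3b_{k+2}h_1 .
\]
By \eqref{eq:cons}, $\mu_2-\mu_1=(k+1)b_{k+2}$. Therefore
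\[
P_2=h_2-\frac3{k+1}\,h_1+\text{constant},
\]
and the coefficient of $h_1$ does not depend on the model.

We also have $h_1h_j=(1-j/N')h_{j+1}+(j/N')h_j$, where $1/\infty=0$ and the first term is absent if $j=N'$. Together with \eqref{eq:polya}, this gives
\[
\Cov_\pi(h_j,h_1)=\pi(h_j)\,\frac{j\,(1-1/k)(\delta+1/N')}{1+j\delta},\qquad j=1,2 .
\]
The variance of $h_1$ is positive, and $P_2$ is orthogonal to $\cP_1$. Hence
\[
\frac3{k+1}=\frac{\Cov_\pi(h_2,h_1)}{\Cov_\pi(h_1,h_1)}=\frac{2(1/k+\delta)}{1+2\delta}.
\]
This equation is $(k-2)(2k\delta-1)=0$, so $\delta=1/(2k)$. Then \eqref{eq:polya} coincides with \eqref{eq:B0}, and $\pi=\pi_0$.
\end{proof}

\begin{remark}
Non-degeneracy cannot be dropped. Suppose that every generation has exactly $k$ parents. The probability of moving from $x$ to $x'$ within $\Delta^\circ$ is then proportional to $w(x)z(x')$, where $z$ is the law of the family sizes divided by $N$. This chain is in detailed balance with $z/w$ for every positive symmetric $z$.
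\end{remark}

The theorem gives a quick test, which compares triple sibships with double pairs.

\begin{corollary}\label{cor:test}
If a non-degenerate model is micro-reversible with $k$ types, where $3\le k\le N-2$, then
\[
2\,p(3,1^{k-1})=3\,p(2,2,1^{k-2}).
\]
\end{corollary}

\begin{proof}
Integrating \eqref{eq:tri} gives
\[
\mu_2B(2\be_1)=\tfrac3kb_{k+2}+p(3,1^{k-1}),\qquad
\mu_2B(\be_1+\be_2)=\tfrac2kb_{k+2}+p(2,2,1^{k-2}).
\]
When $\pi=\pi_0$, the left sides are in the ratio $3:2$ by \eqref{eq:B0}.
\end{proof}

In the Wright--Fisher process both probabilities equal $(N)_k/N^{k+2}$, so $\pi\ne\pi_0$. Every power of its transition matrix is a non-degenerate Cannings model with the same $\pi$. Hence no power is micro-reversible for $3\le k\le N-2$.

\subsection{The reproduction laws}

Let $\mathsf D_j$ be the law of the ranked coordinates of a uniform point of $\{r\in\mathbb R_+^j:\sum_i r_i=1\}$. An event with at most two parents always destroys a type when $k\ge3$, so micro-reversibility says nothing about such events.

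\begin{theorem}[Uniform family sizes]\label{thm:allk}
Let $4\le N\le\infty$. A non-degenerate neutral model is micro-reversible for all $3\le k<N$ if and only if the following holds.
\begin{enumerate}[(i)]
\item Case $N<\infty$: for every $\ell\ge3$, given that there are $\ell$ parents, their family sizes are uniform among the compositions of $N$ into $\ell$ positive parts.
\item Case $N=\infty$: $\nu=\nu'+\sum_{j\ge3}c_j\mathsf D_j$, where $c_j\ge0$ and $\nu'$ is carried by dust-free paintboxes with at most two nonzero entries. There is no condition on $\kappa$.
\end{enumerate}
\end{theorem}

\begin{proof}
We first show that micro-reversibility for all $k\ge3$ is equivalent to the product form
\begin{equation}\label{eq:gibbs}
p(n_1,\dots,n_\ell)=\gamma_{n,\ell}\prod_{j=1}^\ell n_j!\qquad\Big(\ell\ge3,\ \sum_jn_j=n\Big).
\end{equation}
This is required for $n=N$ if $N$ is finite, and for all $n$ otherwise.

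Let $\mathsf Q$ be the generator of Kingman's coalescent on partitions of $[n]$. For a polynomial $\varphi$, let $p^\varphi(\xi)$ be the entry of $\varphi(\mathsf Q)$ from the trivial partition to $\xi$. Iterating \eqref{eq:dual} gives
\[
\varphi(L_0)E_\bn=\sum_{\xi\preceq\bn}p^\varphi(\xi)E_{\boldsymbol\ell(\xi)},\qquad|\bn|=n .
\]
There are $(n-\ell)!\,2^{\ell-n}\prod_jn_j!$ sequences of pair mergers leading to a given partition with block sizes $n_1,\dots,n_\ell$, cf.~\cite{Kingman}. The diagonal entries of $\mathsf Q$ depend only on the number of blocks. So $p^\varphi$ has the product form for all $\ell$. For $\varphi(t)=t^s$, its coefficient $\gamma_{n,\ell}$ is zero if $\ell<n-s$ and nonzero if $\ell=n-s$. Hence every vector $(\gamma_{n,\ell})_{\ell\le n}$ comes from some $\varphi$.

Assume \eqref{eq:gibbs} and let $k\ge3$. For $\bn\ge\bone$, only partitions with at least $k$ blocks occur in \eqref{eq:dual}. Thus $L$ agrees with a polynomial in $L_0$ on $w\cP_{n-k}$, and Theorem~\ref{thm:rigid} gives micro-reversibility.

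Conversely, assume micro-reversibility for all $3\le k<N$. Choose $\varphi$ with $\varphi(-\binom j2)=-\lambda_j$ for $1\le j\le n$. Theorem~\ref{thm:rigid} gives $L=\varphi(L_0)$ on $w\cP_{n-k}$ for $3\le k<n$. We prove $p(\xi)=p^\varphi(\xi)$ by descending induction on the number $\ell\ge3$ of blocks. For $\ell=n$ both sides equal $-\lambda_n$. For $\ell<n$, take $k=\ell$ and let $\bn$ list the block sizes of $\xi$. Every other partition in \eqref{eq:dual} has more blocks, so
\[
0=\big(L-\varphi(L_0)\big)E_\bn=\big(p(\xi)-p^\varphi(\xi)\big)\,w .
\]
This proves \eqref{eq:gibbs}.

\smallskip
\emph{Finite populations.} For a composition of $N$ with $\ell<N$ parts,
\[
p(n_1,\dots,n_\ell)=\frac{(N)_\ell}{N!}\,\mathbb P(\eta_1=n_1,\dots,\eta_\ell=n_\ell)\prod_jn_j!\,.
\]
So \eqref{eq:gibbs} is the condition in (i).

\smallskip
\emph{Infinite populations.} The Kimura part has the product form, and $\nu'$ does not contribute to non-trivial partitions with $\ell\ge3$. Under $\mathsf D_j$, a partition has probability $(j)_\ell\frac{(j-1)!}{(j+n-1)!}\prod_i n_i!$. Hence (ii) implies \eqref{eq:gibbs}.

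The converse is a variant, for infinite measures, of a case of the classification of Gibbs partitions \cite{GP}. Let $\mathsf m$ be the $\nu$-mixture of the laws of the paintbox partitions of $\mathbb N$. Let $K_n$ be the number of blocks in $[n]$, and $K=\lim K_n$. Write $i\sim j$ if $i$ and $j$ share a block. The event $A=\{1\sim2\}$ has finite measure.

By \eqref{eq:gibbs}, given $K_n=\ell$ with $3\le\ell<n$, the block sizes in random order form a uniform composition of $n$. A part $\eta$ of such a composition satisfies
\[
\E(\eta)_2=\frac{2n(n-\ell)}{\ell(\ell+1)},\qquad\E(\eta)_3=\frac{6n(n-\ell)_2}{\ell(\ell+1)(\ell+2)} .
\]
It follows that
\[
\mathsf m(1\sim2\sim3,\ K_n=\ell)\le\frac3{\ell+2}\,\mathsf m(A,\ K_n=\ell).
\]
Sum over $\ell\ge l$, then let $n\to\infty$ and $l\to\infty$. We obtain $\mathsf m(1\sim2\sim3,\ K=\infty)=0$. Since every paintbox has $r_1>0$, the measure $\nu$ is carried by dust-free paintboxes with finitely many nonzero entries.

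Fix $j\ge3$, and a continuous function $f$ of $j$ ranked frequencies. Integrate $f$, evaluated at the block frequencies in $[n]$, over $A\cap\{K_n=j\}$. By dominated convergence, the result tends to $\int_{\{K=j\}}f\sum_ir_i^2\,\rd\nu$. By uniformity of the composition, it also equals
\[
\mathsf m(K_n=j)\Big(\int f\sum_ir_i^2\,\rd\mathsf D_j+o(1)\Big).
\]
The choice $f=1$ shows that $\mathsf m(K_n=j)$ has a finite limit $c_j$. Hence $\nu=c_j\mathsf D_j$ on $\{K=j\}$.
\end{proof}

The Moran process is the case in which only $\ell=N-1$ and $\ell=N$ occur. Another example takes $(\eta_j)$ uniform among all vectors with sum $N$. This is a population with independent geometric offspring numbers, conditioned on its size. Poisson offspring numbers give the Wright--Fisher process instead. Thus micro-reversibility depends on the shape of the offspring law, and is compatible with replacing the whole population at each step.

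\section{Interlude: two types}\label{sec:two}

For $k=2$, Steps 3 and 4 above give no information. We now show that the conclusion of Theorem~\ref{thm:rigid} fails as well. In this section $N$ is finite, and a state is the number $i$ of individuals of the first type.

\begin{theorem}[Flexibility]\label{thm:two}
Let $4\le N<\infty$. Let $\pi$ be a probability vector on $\{1,\dots,N-1\}$ that is invariant under $i\mapsto N-i$ and sufficiently close to $\pi_0$. Then some non-degenerate Cannings model is micro-reversible with two types and has $\pi$ as the stationary law of its $Q$-process.
\end{theorem}

\begin{proof}
Let $\mathcal A$ be the space of linear maps on functions on $\{0,\dots,N\}$ that annihilate affine functions, do not raise the degree, commute with the reflection, and have values vanishing at $0$ and $N$. Every Cannings generator belongs to $\mathcal A$. An element of $\mathcal A$ is determined by the images of $(i-N/2)^n$ for $2\le n\le N$. Each image is $w$ times a polynomial of degree at most $n-2$ with the parity of $n$. Hence
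\[
\dim\mathcal A=\sum_{n=2}^N\lfloor n/2\rfloor .
\]

Consider the model whose family sizes are $n_1,\dots,n_\ell$, assigned to random parents. If the initial state is binomial with parameters $(N,x)$, the next state has generating function $\prod_j(1-x+xs^{n_j})$. As a polynomial in $x$, this has degree $\ell$ and leading coefficient $\prod_j(s^{n_j}-1)$.

Take the family sizes $(N)$, and $(a,a',1^{\ell-2})$ with $2\le\ell\le N$, $1\le a\le a'$ and $a+a'=N-\ell+2$. For fixed $\ell\ge2$, the leading coefficients
\[
(s-1)^{\ell-2}\big(s^{a+a'}-s^a-s^{a'}+1\big)
\]
are linearly independent. We thus obtain $1+\dim\mathcal A$ linearly independent transition matrices. So the affine map from signed laws of total mass one on the partitions of the integer $N$ to generators is onto $\mathcal A$. It is therefore open.

Choose a model in which every number of parents is possible, and family sizes are uniform given that number. It gives positive weight to every partition of $N$. The product form \eqref{eq:gibbs} holds for all $\ell$, so its generator $L$ is a polynomial in $L_0$. Let $\lambda_n$ be its rates.

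Let $P_d^\pi$ be the monic orthogonal polynomials of $\pi$. Define $L^\pi$ to annihilate affine functions and to satisfy
\[
L^\pi(wP_d^\pi)=-\lambda_{d+2}\,wP_d^\pi,\qquad0\le d\le N-2 .
\]
Then $L^\pi\in\mathcal A$, it depends continuously on $\pi$, and $L^{\pi_0}=L$. For $\pi$ close to $\pi_0$, it is thus the generator of a Cannings model in which all partitions still have positive weight. This model is non-degenerate. The eigenfunctions $P_d^\pi$ of its $Q$-process are orthogonal in $L^2(\pi)$, so it is micro-reversible with stationary law $\pi$.
\end{proof}

\section{Models with selection}\label{sec:sel}

We now take $N=\infty$ and consider $L^v=L+v\cdot\nabla$, where $v$ is a continuous vector field tangent to $\Delta^\circ$. This covers mutation and frequency-dependent selection. For two types, the fitness potential $V$ of \cite{CMRS} corresponds to $v=-x(1-x)V'$. The principal eigenfunction is no longer explicit, so the results of this section concern the generator.

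\subsection{Symmetrisable generators}

\begin{definition}[Symmetrisable generators]
The operator $L^v$ is symmetrisable if there is a nonzero Radon measure $m$ on $\Delta^\circ$ such that $\int fL^vg\,\rd m=\int gL^vf\,\rd m$ for all $f,g\in C_c^\infty(\Delta^\circ)$.
\end{definition}

For a finite chain with irreducible core, the corresponding condition is exactly micro-reversibility, with $m=\pi/w^2$. Let $K(x,\rd y)=\int\mathbb P(Y\in\rd y)\,\nu(\rd r)$ be the jump kernel.

\begin{lemma}\label{lem:sym}
\begin{enumerate}[(i)]
\item If $L^v$ is symmetric for $m$, then the measure $J(\rd x,\rd y)=m(\rd x)K(x,\rd y)$ is symmetric on $\Delta^\circ\times\Delta^\circ$.
\item If $v\cdot\nabla$ is symmetric for $m$, then $v=0$ $m$-almost everywhere.
\end{enumerate}
\end{lemma}

\begin{proof}
For $f,g$ with disjoint supports, $\int fL^vg\,\rd m=\iint f(x)g(y)\,\rd J$. Such products determine $J$ off the diagonal, which proves (i).

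For (ii), taking $g=1$ near the support of $f$ gives $\int v\cdot\nabla f\,\rd m=0$ for all $f$. Apply this to $fg$ and use symmetry, to get $\int f\,v\cdot\nabla g\,\rd m=0$. Then take $g=x_i$ near the support of $f$.
\end{proof}

\subsection{One large family at a time}

In a $\Lambda$-Wright--Fisher process \cite{Pitman,Sagitov}, paintboxes have a single entry $r$, and $\nu(\rd r)=r^{-2}\Lambda(\rd r)$ for a finite measure $\Lambda$ on $(0,1]$. For two types we write $x$ for $x_1$.

\begin{theorem}[$\Lambda$-processes with drift]\label{thm:lambda}
Let $\kappa\ge0$ and $\Lambda((0,1))>0$. If $k\ge3$, then $L^v$ is not symmetrisable for any $v$. If $k=2$, it is symmetrisable if and only if there are $c,\beta>0$ such that $\Lambda(\rd r)=c(1-r)^{\beta-1}\rd r$ on $(0,1)$ and
\begin{equation}\label{eq:drift}
v(x)=c\,x(1-x)\log\frac{1-x}x+\frac\kappa2(\beta-1)(1-2x).
\end{equation}
In that case $m$ is proportional to $[x(1-x)]^{\beta-2}\rd x$.
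\end{theorem}

\begin{proof}
In a jump within $\Delta^\circ$, one coordinate increases and the other $k-1$ decrease. For $k\ge3$, the nonzero measure $J$ is therefore singular with respect to its transpose, and Lemma~\ref{lem:sym} excludes symmetry.

Let $k=2$, let $\Lambda'$ be the restriction of $\Lambda$ to $(0,1)$, and suppose that $L^v$ is symmetric for $m$. On $\{x<y\}$ use the coordinates $u=(x,y-x,1-y)$, and put $\sigma=(y-x)^2J$. Describing $\sigma$ first by upward jumps and then, using symmetry, by downward jumps, we see that it is the image of
\begin{align}
x(1-x)^2\,m(\rd x)\,\Lambda'(\rd r)\quad&\text{under}\quad u=\big(x,\ (1-x)r,\ (1-x)(1-r)\big),\label{eq:up}\\
y^2(1-y)\,m(\rd y)\,\Lambda'(\rd r)\quad&\text{under}\quad u=\big(y(1-r),\ yr,\ 1-y\big).\label{eq:down}
\end{align}

We check that $\sigma$ is finite. Choose a compact set $I'\subset(0,1)$ with $\Lambda'(I')>0$, and a compact neighbourhood $I\subset(0,1)$ of $I'$. By \eqref{eq:down}, $\sigma(y\in I)<\infty$. For small $x$ and $r\in I'$ we have $x+r(1-x)\in I$. So \eqref{eq:up} shows that $x\,m(\rd x)$ is finite near $0$. In the same way $(1-x)\,m(\rd x)$ is finite near $1$, and $\sigma$ is finite.

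Let $B(\ba)=\int u_1^{a_1}u_2^{a_2}u_3^{a_3}\,\rd\sigma>0$. By \eqref{eq:up}, $B(\ba)$ is a function of $(a_1,a_2+a_3)$ times a function of $(a_2,a_3)$. Hence $B(\ba+\be_1)/B(\ba)$ depends only on $|\ba|$ and $a_1$. By \eqref{eq:down}, the analogous statement holds for the index $3$. Lemma~\ref{lem:johnson} shows that $\sigma$ is a multiple of a point mass or of a Dirichlet law.

A point mass is impossible, because $m$ would be concentrated both at $u_1$ and at $1-u_3\ne u_1$. Let $(\alpha_1,\alpha_2,\alpha_3)$ be the Dirichlet parameters. By \eqref{eq:up} and \eqref{eq:down}, $\Lambda'$ is proportional both to Beta$(\alpha_2,\alpha_3)$ and to Beta$(\alpha_2,\alpha_1)$. So $\alpha_1=\alpha_3=:\beta$. The density of $m$ is proportional both to
\[
x^{\beta-2}(1-x)^{\alpha_2+\beta-3}\qquad\text{and to}\qquad x^{\alpha_2+\beta-3}(1-x)^{\beta-2},
\]
so $\alpha_2=1$. Thus $\Lambda'$ and $m$ have the stated form.

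It remains to find the drifts that are compatible with this pair. Take $m=[x(1-x)]^{\beta-2}\rd x$. For $x<y$, the density of $J$ at both $(x,y)$ and $(y,x)$ equals
\[
c\,\frac{[x(1-y)]^{\beta-1}}{(y-x)^2}.
\]
An atom of $\Lambda$ at $1$ only adds a constant multiple of $f$ to $Lf$, so we may ignore it. The operators
\[
A_\varepsilon f(x)=\int_{|y-x|>\varepsilon}\big(f(y)-f(x)\big)K(x,\rd y)
\]
are symmetric for $m$. They keep the upward jumps with $r>\varepsilon/(1-x)$ and the downward jumps with $r>\varepsilon/x$. Their mean displacement is therefore
\[
x(1-x)\int_{\varepsilon/(1-x)}^{\varepsilon/x}\frac{c(1-r)^{\beta-1}}r\,\rd r\ \longrightarrow\ c\,x(1-x)\log\frac{1-x}x .
\]
By Taylor's formula, $A_\varepsilon f$ converges locally uniformly to the jump part of $Lf$ plus this drift times $f'$. The limit operator is symmetric. Identifying $m$ with its density, so is
\[
\frac\kappa{2m}\big(x(1-x)mf'\big)'=\frac\kappa2x(1-x)f''+\frac\kappa2(\beta-1)(1-2x)f' .
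\]
Their sum is $L^v$ with the drift \eqref{eq:drift}. By Lemma~\ref{lem:sym}(ii), no other continuous drift gives an operator that is symmetric for $m$.
\end{proof}

\begin{remark}
The first term of \eqref{eq:drift} is balancing selection with potential $c\,[x\log x+(1-x)\log(1-x)]$. The second term vanishes if $\kappa=0$, or in the Bolthausen--Sznitman case $\beta=1$. For $\beta>1$ it represents symmetric mutation. In every case $v/(x(1-x))$ is unbounded. So no potential $V\in C^1[0,1]$, and in particular no two-player game, makes a $\Lambda$-process with $\Lambda((0,1))>0$ symmetrisable.
\end{remark}

\begin{corollary}\label{cor:mut}
Let $k=2$, $\Lambda((0,1))>0$ and $v(x)=\theta_1(1-x)-\theta_2x$ with $\theta_1,\theta_2>0$. Then the process has no reversible probability measure on $[0,1]$.
\end{corollary}

\begin{proof}
A reversible law makes $L^v$ symmetric on $C^2[0,1]$. It cannot be carried by $\{0,1\}$, where $L^vf=vf'$ with $v\neq0$. Its restriction to $(0,1)$ would therefore symmetrise $L^v$. But $v$ is not of the form \eqref{eq:drift}.
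\end{proof}

\subsection{Simultaneous families at a finite rate}

We finally allow general paintboxes, provided that jumps occur at a finite rate.

\begin{theorem}\label{thm:finite}
Let $k\ge3$ and $\kappa\ge0$. Let $\nu$ be finite, and suppose that the pure jump model $(0,\nu)$ is non-degenerate. Then $L^v$ is symmetrisable if and only if $v=0$ and the model $(0,\nu)$ is micro-reversible with $k$ types.
\end{theorem}

\begin{proof}
Write $L=\kappa L_0+L_\nu$, and let $\wL_\nu$ and $\pi_\nu$ refer to the model $(0,\nu)$. We have $Kw=\theta w$ for a constant $\theta$, and $\wL_\nu f=w^{-1}K(wf)-\theta f$. This is a bounded Markov generator on $\Delta^\circ$.

Suppose that $L^v$ is symmetric for $m$. By Lemma~\ref{lem:sym}(i), the kernel of $\wL_\nu$ is symmetric for $\pi'=w^2m$. Summing the exponential series, so is the kernel of $e^{t\wL_\nu}$. Let $t\to\infty$ and use Lemma~\ref{lem:spec}, to obtain
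\[
\pi'(f)\,\pi_\nu(g)=\pi'(g)\,\pi_\nu(f),\qquad f,g\in C_c(\Delta^\circ).
\]
Since $\pi_\nu(w)>0$, the measure $\pi'$ is a multiple of the restriction of $\pi_\nu$ to $\Delta^\circ$. In particular it is finite. Being reversible, it is stationary, and hence proportional to $\pi_\nu$. So the model $(0,\nu)$ is micro-reversible.

Theorem~\ref{thm:rigid} now gives $m\propto\rd x/w$. Both $L_\nu$ and $L_0$ are symmetric for this measure, so $v=0$ by Lemma~\ref{lem:sym}(ii).

Conversely, if $(0,\nu)$ is micro-reversible, then $\wL_\nu$ is symmetric for $\pi_0$ on polynomials. Being bounded, it is symmetric on all continuous functions. Hence $\kappa L_0+L_\nu$ is symmetric for $\rd x/w$.
\end{proof}

\section{Conclusion}\label{sec:conc}

For non-degenerate neutral models with at least three types, micro-reversibility fixes the eigenfunctions and the entropy, and leaves only the relaxation rates free. Required for every number of types, it becomes a simple property of reproduction: in events with three or more parents, all ways of sharing the children are equally likely. In this sense the Moran process and the Kimura equation generate all the neutral examples to which the construction of \cite{CMRS} applies. With two types this is hidden, because many other entropies occur.

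Two questions remain open. For $k\ge3$, we have excluded selection for $\Lambda$-jumps and for non-degenerate jumps at a finite rate, but not for general paintboxes arriving at an infinite rate. Theorem~\ref{thm:lambda} shows that, with two types, small jumps can balance a drift, so that case needs a further argument. For $k=2$ and $N=\infty$, we have not classified the symmetrisable $\Xi$-processes, and our results do not settle the conjecture of \cite{LLXZ} beyond $\Lambda$-processes.

\end{document}
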